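# THE COORDINATION COMPLEXITY OF EXACT MAX-MIN RESOURCE SHARING WITH LINEAR AND MIXED 0/1 BLOCKS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Price-directive decomposition approximates a max-min resource sharing problem with $K$ blocks and $M$ coupling constraints in a number of parallel steps that does not depend on $K$. We show that this independence is lost when the exact optimum is required and the blocks are accessible only through their solvers. For $K\ge2$ linear programming blocks of size $n$, a randomized coordinator needs $\Omega(Kn/\log^2(KnQ))$ steps, nearly the size of the whole problem, even if each step gives every block $Q$ subproblems with arbitrary convex price, quota or proximal terms. This holds once $M\ge C\log(Kn)$ and $n\ge C(M+\log^2(KnQ))$, for an absolute constant $C$. For mixed 0/1 blocks and ordinary prices we determine the complexity up to a factor $\log n$. If $M\ge C\log 2K$ and $n\ge C(M+\log^2K)$, then $\Omega(KMn^2/\log n)$ steps are necessary, while $O(KMn^2)$ steps suffice for all real data when the solvers return vertices and the coordinator's own computation is not counted. In the same model, a bound polylogarithmic in $K$ is attainable for fixed $M$, but its degree in $n$ must grow linearly with $M$.

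**AMS subject classification.** 68Q17, 68Q25, 90C05, 90C06, 90C11.

**Key words.** Column generation; Coordination complexity; Lagrangian decomposition; Lower bound; Resource sharing; Structured optimization

## 1. Introduction.

This paper concerns the exact solution of the block-angular *max-min resource sharing* problem

$$(\mathcal P)\qquad \lambda^*=\max\Big\{\lambda\ \Big|\ \sum_{k=0}^{K-1}f^k(x^k)\ge\lambda e,\ \ x^k\in B^k\Big\}.$$

Each *block* $B^k$ is a polytope, each $f^k:B^k\to\mathbb R^M_+$ is affine, and $\lambda^*>0$. A vector $f^k(x^k)$ is called a *column* of block $k$. With $P=\{p\in\mathbb R^M_+\mid e^Tp=1\}$, duality gives

$$(1.1)\qquad \lambda^*=\min_{p\in P}\Lambda(p),\qquad \Lambda=\sum_k\Lambda^k,\qquad \Lambda^k(p)=\max\{p^Tf^k(x)\mid x\in B^k\}.$$

In one *coordination step* of price-directive decomposition [6, 9], a coordinator announces prices $p\in P$, and the $K$ block solvers return, in parallel, columns attaining $\Lambda^k(p)$.

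Grigoriadis, Khachiyan, Porkolab and Villavicencio [10] showed that $O(M(\varepsilon^{-2}+\ln M))$ steps give relative accuracy $\varepsilon$. Their bound depends neither on the numerical data nor on the number of blocks, and this is much of the appeal of decomposition. We ask whether both properties can survive at $\varepsilon=0$ when each block is a small linear or mixed 0/1 program. The first can, but the second cannot.

A block has *size* $n$ if two conditions hold. First, $B^k$ is the convex hull of the nonempty bounded solution set of at most $n$ linear inequalities in at most $n$ variables, some of which may be restricted to $\{0,1\}$. Second, these inequalities and $f^k$ together have at most $n$ nonzero coefficients, constants included. We call such a block *mixed 0/1*, and *linear* if all its variables are continuous.

The coordinator knows the *form* of each block: which variables are 0/1, and $n$ positions outside which the coefficients vanish. It learns about the coefficients only from the solvers' answers, which consist of columns and, where indicated, multipliers. As in the lower bound of [10], it may use the entire history and unlimited exact computation.

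Our first result covers more than prices. A *request* to a block is a closed proper convex function $\omega$ on $P$. An answer is a saddle point $(p,c)$, meaning that

$$(1.2)\qquad c\ \text{maximizes}\ p^Tc\ \text{over the columns},\qquad p\ \text{minimizes}\ q^Tc+\omega(q)\ \text{over}\ q\in P.$$

The indicator function of a point gives an ordinary price call. The choice $\omega(q)=-q^Tb$ gives the resource-directive subproblem $\max\{\lambda\mid f^k(x)\ge b+\lambda e\}$ with its multipliers. Adding a quadratic term gives a proximal, or augmented Lagrangian, subproblem. Suppose that every block may receive $Q$ requests in each step. We show that for $K\ge2$ linear blocks of size $n$,

$$(1.3)\qquad \Omega\big(Kn/\log^2(KnQ)\big)$$

steps are necessary, provided that $M\ge C\log(Kn)$ and $n\ge C(M+\log^2(KnQ))$. In particular, $\Omega(K)$ steps can be necessary when $M$ and $n$ are polylogarithmic in $K$. Having all blocks work at once then saves at most a polylogarithmic factor over reading the coefficients one at a time.

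For mixed 0/1 blocks and price calls that return vertices, the number of steps lies between

$$(1.4)\qquad \Omega(KMn^2/\log n)\qquad\text{and}\qquad O(KMn^2).$$

Here the lower bound assumes $M\ge C\log2K$ and $n\ge C(M+\log^2K)$. Some restriction on $M$ is necessary, since for fixed $M\ge2$, $K\ge2$ and large $n$ we obtain the bounds

$$(1.5)\qquad \Omega\big(\min\{K,(n/\log n)^{M-1}\}\big)\qquad\text{and}\qquad (Mn\log2K)^{O(M)}.$$

The lower bounds hold for randomized coordinators that may treat the blocks differently and need only output $\lambda^*$. The solvers are exact and memoryless, and their tie-breaking rule is part of the instance. The upper bounds are deterministic, use common prices, and produce primal and dual optima. They count steps only, and we make no claim that these coordinators are computationally efficient.

The lower bounds of [9, 10, 16] concern approximate solutions, for which upper bounds independent of $K$ exist. Those of Nemirovski and Yudin [21] use a single convex function whose description grows with the accuracy. Exact oracle algorithms have bounds that involve encoding lengths [7, 12, 14] or a condition number [5]. Our hard instances have long rational coefficients, so there is no conflict with those bounds.

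Known data-independent results would suggest a mild dependence on $K$. Clarkson's method [4] solves a linear program with $K$ constraints in $M$ variables in $O(M)$ expected rounds of violation tests. Multidimensional search [1, 18, 22] handles a fixed number of coupling constraints, given access to the subproblem's data or algorithm. We know of no earlier lower bound for decomposition that is superpolynomial in $M$, $n$ and $\log K$.

Our instances are sums of convex functions called layers. The decisive linear piece of a layer is visible only at prices that fit a password, and that piece discloses the password of the next layer. The decisive pieces cancel in a telescoping sum, so all of them are needed. Chains of hidden pieces go back to Nemirovski [20]. The difficulty here is that many small layers must reuse a few price coordinates at ever finer scales, so that the position of a late lock would betray the earlier passwords. We overcome this by hiding locks behind other locks along a tree. The upper bounds combine known tools and serve to measure how sharp the lower bounds are.

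Section 2 constructs the layers. Sections 3 and 4 prove the lower bounds for linear and for mixed 0/1 blocks, and Section 5 proves the upper bounds. We write $e$ for the all-ones vector and $e_a$ for a unit vector. Logarithms written $\log$ are binary, and $C$ is a sufficiently large absolute constant.

## 2. Locked layers.

Put $d=M-1$ and $y=y(p)=d\,(p_1,\dots,p_d)$. The set $Y=y(P)$ contains $[0,1]^d$. On $P$, the affine function $h+g^Ty$ equals $p^Tc$ for $c=he+d\,(g,0)$. We identify the function with this vector $c$.

Let $A=2^L$ with $L\ge1$. For a *password* $\pi\in\{1,\dots,A\}$ and $\mu=\pi-\frac12$, define

$$\sigma(u)=\max\{2iu-i^2\mid i=0,1,\dots,A\},\qquad \kappa_\pi(u)=2\mu u-\mu^2 .$$

We say that $u$ *fits* $\pi$ if $\pi-1<u<\pi$. A real number fits at most one password. Part (b) below is the folding device of Ben-Tal and Nemirovski [3], applied to the parabola as in [25].

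**PROPOSITION 1.** (a) $\kappa_\pi(u)-\sigma(u)\le\frac14-|u-\mu|$, *with equality if $u$ fits $\pi$.*

(b) *$\sigma(u)$ is the maximum of*

$$(2.1)\qquad 2ux_L-x_0-\sum_{s=1}^L2^s(x_s-x_{s-1})$$

*subject to $0\le x_{s-1}\le x_s\le2^s-x_{s-1}$, $s=1,\dots,L$.*

*Proof.* (a) The left side equals $\min_i(u-i)^2-(u-\mu)^2$. Taking for $i$ the nearer of $\pi-1$ and $\pi$ gives $\frac14-|u-\mu|$. This $i$ is the minimizer when $u$ fits $\pi$.

(b) Let $\chi$ be the piecewise linear interpolant of $x^2$ at the integers. We claim that for fixed $x_s\in[0,2^s]$ the least value of $x_0+\sum_{j\le s}2^j(x_j-x_{j-1})$ is $\chi(x_s)$. This is clear for $s=0$. In the inductive step we minimize $\chi(x')+2^s(x_s-x')$ over $0\le x'\le\min\{x_s,2^s-x_s\}$. This function decreases on $[0,2^{s-1}]$, so the upper endpoint is optimal. The value there is $\chi(x_s)$, because $\chi(2^s-x)+2^s(2x-2^s)=\chi(x)$. Finally, $2ux-\chi(x)$ attains its maximum over $[0,A]$ at an integer. □

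Next we arrange the locks. Fix integers $0\le R\le d$, $\ell\ge0$ and $1\le N\le\binom{R+\ell}{\ell}$. List the nonincreasing sequences of length at most $\ell$ over $\{1,\dots,R\}$ in lexicographic order, with each prefix preceding its extensions. The first $N$ of them are the *nodes* $0,\dots,N-1$, node $0$ being the empty sequence. For $i\ge1$, let $\nu(i)$ be the last entry of node $i$, and let $i^-$ be its *parent*, obtained by deleting that entry.

A node $i'$ with $i^-<i'<i$ extends $i^-$ by an entry smaller than $\nu(i)$. Its later entries are no larger than that one. Hence

$$(2.2)\qquad i^-<i'<i\quad\Longrightarrow\quad\nu(i')<\nu(i).$$

Choose passwords $\pi_1,\dots,\pi_N$ independently and uniformly. To each node $i\ge1$ we attach an interval $I_i$ of values of the coordinate $y_{\nu(i)}$, and the increasing affine function $u_i$ of that coordinate which maps $I_i$ onto $[0,A]$. If no earlier node uses this coordinate, then $I_i=[0,1]$. Otherwise, let $i'$ be the last earlier node that does, and let $I_i\subset I_{i'}$ be the interval on which $|u_{i'}-\pi_{i'}+\frac12|\le\frac18$. By (2.2), $i'\le i^-$. Therefore

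$$(2.3)\qquad u_i\ \text{is determined by the passwords}\ \pi_j\ \text{with}\ j\le i^-.$$

Write $\sigma_i=\sigma(u_i)$ and $\kappa_i=\kappa_{\pi_i}(u_i)$. Let $i_1<\dots<i_r=i$ be the nonempty prefixes of node $i$, where $r=r(i)\le\ell$. For a small $\eta>0$ put

$$E_i=\sum_{j=1}^r\eta^{j-1}\kappa_{i_j}\quad(0\le i<N),\qquad E_N=\pi_N,$$

so that $E_0=0$. *Layer* $i$ is the convex function $F_i$ on $Y$ defined by

$$(2.4)\qquad\begin{aligned}\Psi_{r+1}&=\max\big(\mathcal G_i\cup\{-\eta^{\ell+1-r}E_{i+1}\}\big),\\ \Psi_j&=\max\{\sigma_{i_j},\ \kappa_{i_j}+\eta\Psi_{j+1}\}\qquad(j=r,\dots,1),\\ F_i&=\eta^{i(\ell+1)}\Psi_1 .\end{aligned}$$

Here $\mathcal G_i$ is a finite set of affine functions of the last $d-R$ coordinates. These sets are empty in Section 3. In Section 4 they are random, with finitely many possible values, and independent of $\eta$ and of the passwords. We require a constant $\gamma>0$ and, for every outcome, a point $z^*\in[0,1]^{d-R}$ at which all members of all the $\mathcal G_i$ are at most $-\gamma$.

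The functions $\Psi_j$ and $E_i$ are bounded on $Y$, uniformly over all outcomes and all $\eta\le1$. We can thus fix one rational $\eta\in(0,1)$ such that for all outcomes

$$(2.5)\qquad \eta|\Psi_j|\le\tfrac1{16},\qquad \eta|E_i|<\gamma\qquad\text{on }Y.$$

Expanding the maxima in (2.4) writes $F_i$ as a maximum of affine functions, its *pieces*. For $j\le r$, the *truncation* $F_i^j$ is obtained by replacing $\Psi_j$ with $\sigma_{i_j}$. We also put $F_i^{r+1}=F_i$.

**LEMMA 1.** (a) *If $j\le r$ and $u_{i_j}(y)$ does not fit $\pi_{i_j}$, then every piece of $F_i$ that is not a piece of $F_i^j$ is strictly smaller than $F^j_i$ at $y$.*

(b) *For $j\le r$, the pieces of $F_i^j$ are determined by the passwords with indices at most $i_j^-$. The pieces of $F_i$ are determined by $\mathcal G_i$ and $\pi_1,\dots,\pi_{i+1}$.*

(c) $\min_Y\sum_iF_i=-\eta^{N(\ell+1)}\pi_N$.

*Proof.* By Proposition 1(a) and (2.5), the hypothesis of (a) gives $\kappa_{i_j}+\eta\Psi_{j+1}\le\sigma_{i_j}-\frac14+\frac1{16}$ at $y$. This proves (a). Part (b) follows from (2.3), since $i_j^-=i_{j-1}$, with $i_0=0$.

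For (c), observe that $F_i$ has the piece

$$\Phi_i=\eta^{i(\ell+1)}E_i-\eta^{(i+1)(\ell+1)}E_{i+1},$$

and that the $\Phi_i$ sum to the constant $-\eta^{N(\ell+1)}\pi_N$. It suffices to find a point at which $F_i=\Phi_i$ for all $i$.

The intervals used on any one coordinate are nested. So there is $y^*\in[0,1]^d$ whose last coordinates are $z^*$ and which satisfies $|u_i-\pi_i+\frac12|\le\frac18$ for every node $i\ge1$. At $y^*$ we have $\kappa_i\ge\sigma_i+\frac18$ by Proposition 1(a). By (2.5), every $\Psi_j$ with $j\le r$ then takes its second term, and $\Psi_{r+1}$ takes the term containing $E_{i+1}$. □

We now turn layers into blocks. We shall use the standard fact that the product of a 0/1 variable and a bounded variable can be expressed by four linear inequalities.

**LEMMA 2.** *Let $\mathcal I$ be a set of layers. If all the $\mathcal G_i$ are empty, there is a linear block of size $O(M+|\mathcal I|(\ell+1)L)$ such that*

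$$\Lambda^k(p)=\sum_{i\in\mathcal I}F_i(y(p))+\mathrm{const}.$$

*If $\mathcal I=\{i\}$ and $\mathcal G_i$ is the projection of the solution set of a bounded mixed 0/1 system of size $n'$ and fixed form, there is such a mixed 0/1 block of size $O(M+(\ell+1)L+n')$.*

*The constant and the form of the block do not depend on the outcome. Up to that constant, the columns include the convex hull of the sums of pieces, one from each layer, and every column optimal for some $p\in P$ lies in this hull.*

*Proof.* We use a disjunctive formulation [2]. For a layer $i$, take weights $\alpha_1,\dots,\alpha_{r+2}\ge0$ with sum $1$. Define $\beta_j=\sum_{j'>j}\alpha_{j'}$ through the recurrence $\beta_{j-1}=\alpha_j+\beta_j$. For each $j\le r$, take a copy of the polytope of Proposition 1(b), with $2^s\alpha_j$ in place of $2^s$ in its constraints. Let $S_j$ be the expression (2.1) for this copy, with $u=u_{i_j}$. The layer contributes $\eta^{i(\ell+1)}$ times the affine function

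$$\sum_{j=1}^r\eta^{j-1}(S_j+\beta_j\kappa_{i_j})-\alpha_{r+1}\eta^{\ell+1}E_{i+1}+\alpha_{r+2}\,\eta^r\rho,\qquad\rho\in\mathcal G_i .$$

If $\mathcal G_i$ is empty, we omit the last term and set $\alpha_{r+2}=0$. Otherwise $\alpha_{r+2}$ is a 0/1 variable, and we linearize its products with the coefficients of $\rho$.

By the proof of Proposition 1(b), these affine functions generate the convex hull of the pieces, together with some functions obtained from it by lowering the constant term. The latter are never optimal.

Introduce variables for the coefficients $(g,h)$ of the sum over the layers, and let $f^k=he+d\,(g,0)+\Gamma e$. Here $\Gamma$ is large enough to make $f^k$ positive for all outcomes. Each lock uses $O(L)$ coefficients, each $E_{i+1}$ uses $O(\ell+1)$, and the remaining constraints use $O(M)$, or $O(M+n')$ in the second case. □

Whenever the layers are partitioned among the blocks, Lemma 1(c) shows that $\lambda^*$ is a fixed injective function of $\pi_N$. We suppress the constant $\Gamma$ from now on.

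## 3. The lower bound for linear blocks.

We first show that a step discloses only one password, whatever requests are made.

**THEOREM 1.** *Let $K,M\ge2$, $\ell,Q\ge1$ and $1\le N\le\binom{M-1+\ell}{\ell}$. There is a distribution on problems $\mathcal P$ with $K$ linear blocks of size*

$$O\big(M+\lceil N/K\rceil\,\ell\log(2NQ)\big),$$

*equipped with exact solvers for* (1.2), *that has the following property. Any randomized coordinator that makes at most $Q$ requests to each block per step, and takes fewer than $N$ steps, outputs $\lambda^*$ with probability at most $1/3$.*

*Proof.* Let $R=d$, let all the $\mathcal G_i$ be empty, and let $A$ be the least power of two with $A\ge3QN^4$. Block $k$ consists of the layers $i\equiv k\pmod K$. The size bound follows from Lemma 2.

A solver answers a request $\omega$ as follows. It starts with depth $j(i)=1$ for each of its layers. It computes a saddle point $(p,c)$ for the polytope generated by the sums of pieces of the truncations $F_i^{j(i)}$, using a fixed rule that depends only on that polytope and $\omega$. For each layer with $j(i)\le r(i)$, it then *tests* node $i_{j(i)}$, that is, it checks whether $u_{i_{j(i)}}(y(p))$ fits the password of that node. If some test succeeds, it increases the corresponding depths by one and repeats. Otherwise it returns $(p,c)$.

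On return, every truncation agrees with its layer at $y(p)$ by Lemma 1(a). Hence $c$ maximizes $p^Tc$ over all columns, and (1.2) holds. There are at most $N^2$ iterations, since $r(i)\le i$.

Fix the coordinator's random bits. In step $\tau=1,2,\dots$, call a node $i$ *sealed* for a block if $i>\tau$, or if $i=\tau$ and the block does not contain layer $\tau-1$. In the *ideal run*, every test of a sealed node is declared to fail.

We claim that in the ideal run a solver's computation depends only on its request and on the passwords of the nodes that are not sealed for it. These nodes form an initial segment. A truncation $F_i^j$ with $j\le r(i)$ is reached only if $i_j^-$ is unsealed, so Lemma 1(b) applies to it. A full layer $F_i$ is reached only if node $i$ is unsealed, and it involves $\pi_{i+1}$ as well. There are two cases.

- If the block contains layer $\tau-1$, it does not contain layer $\tau$, because $K\ge2$. Thus $i+1\le\tau$.
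- Otherwise $i\le\tau-1$ and $i\ne\tau-1$. Thus $i+1\le\tau-1$.

In both cases $\pi_{i+1}$ is unsealed, which proves the claim.

By induction, the ideal history after step $\tau$ depends only on $\pi_1,\dots,\pi_\tau$. The claim and (2.3) also show that when a sealed node is tested, the number compared with its password is independent of that password. Such a test would therefore succeed with probability at most $1/A$. There are at most $(N-1)QN^3$ tests in all, and the real and ideal runs coincide unless one of them would succeed.

The ideal output is independent of $\pi_N$, so it equals $\lambda^*$ with probability at most $1/A$. The probability of success in the real run is thus at most $QN^4/A\le1/3$. □

**COROLLARY 1.** *Let $K\ge2$. To output $\lambda^*$ with probability greater than $1/3$ for linear blocks of size $n$, a coordinator needs*

(a) $\Omega(Kn/\log^2(KnQ))$ *steps, if $M\ge C\log(Kn)$ and $n\ge C(M+\log^2(KnQ))$;*

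(b) $\Omega(\min\{K,(n/\log n)^{M-1}\})$ *steps, if $M\ge2$ is fixed, $Q=1$ and $n$ is large. The constant here depends on $M$.*

*Proof.* For (a), take $\ell=\lceil\log(Kn)\rceil$ and $N=K\lfloor n/(C_1\log^2(KnQ))\rfloor$ with a suitable constant $C_1$. Then $N\le2^\ell\le\binom{M-1+\ell}{\ell}$. For (b), take $\ell=\lfloor n/(C_M\log n)\rfloor$ with a suitable $C_M$, and $N=\min\{K,\binom{M-1+\ell}{\ell}\}$. Each block then has at most one layer, and $\log N=O(\log n)$. □

## 4. The lower bound for mixed 0/1 blocks.

When only prices are sent, opening a layer need not suffice to reach its piece $\Phi_i$. We use the sets $\mathcal G_i$ to place a long search in front of that piece. Throughout this section $N=K$, and block $k$ consists of layer $k$.

Let $m\le d-R$ be a positive multiple of 16, and let $z$ consist of $m$ of the last $d-R$ coordinates of $y$. For an integer $n_0\ge m$ put

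$$W=\lfloor n_0/\log n_0\rfloor,\qquad T=\lfloor n_0/m\rfloor\,Wm\ \ge\ \frac{n_0^2}{4\log n_0}.$$

Divide the *levels* $t=1,\dots,KT$ into runs of $m$ consecutive levels. On each run, independently, let the *winners* $w_t$ form a uniformly random permutation of $\{1,\dots,m\}$. With $\delta=1/(4m)$ and $S=\sum_{s\ge1}\delta^s$, define

$$v=z+\frac{S-e^Tz}{m}\,e,\qquad b^t=\sum_{s<t}\delta^se_{w_s},\qquad \rho_{t,a}=4^{-t}\big(v_a-b^t_a-2\delta^{t+1}\big).$$

We take

$$\mathcal G_k=\{\rho_{t,a}\mid kT<t\le(k+1)T,\ a\ne w_t\},\qquad\gamma=\tfrac12\,4^{-KT}\delta^{KT+1}.$$

**LEMMA 3.** (a) *At any point and for any level $t$, the number $X=\max_{1\le a\le m}\rho_{t,a}$ exceeds $\gamma$ and exceeds every $\rho_{t',a'}$ with $t'>t$.*

(b) *There is $z^*\in[0,1]^m$ at which $\rho_{t,a}\le-\gamma$ whenever $a\ne w_t$.*

*Proof.* (a) Since $e^T(v-b^t)\ge\delta^t$, the number $x=\max_a(v_a-b^t_a)$ is at least $\delta^t/m=4\delta^{t+1}$. Hence $X\ge4^{-t}x/2>\gamma$. For $t'>t$ we have $b^{t'}\ge b^t$, and so $\rho_{t',a'}\le4^{-t-1}x<X$.

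(b) Let $z^*=b^{KT+1}+\big(\sum_{s>KT}\delta^s\big)e_1$. Then $e^Tz^*=S$, so $v=z^*$. If $a\ne w_t$, then $z_a^*-b_a^t\le\sum_{s>t}\delta^s\le\frac43\delta^{t+1}$. Thus $\rho_{t,a}\le-\frac23\,4^{-t}\delta^{t+1}\le-\gamma$. □

Although a block has nearly $n_0^2$ winners, it can store them in $O(n_0)$ coefficients.

**LEMMA 4.** *The set of coefficient vectors of the members of $\mathcal G_k$ is the projection of the solution set of a bounded mixed 0/1 system of size $O(n_0)$, whose form does not depend on the winners.*

*Proof.* Write $t=kT+\tau$ with $1\le\tau\le T$. Divide these levels into $\lfloor n_0/m\rfloor$ stages of $W$ runs each. In a given stage, coordinate $a$ wins at exactly $W$ values $\tau_1,\dots,\tau_W$. Each of them has $\beta=\lceil\log(T+1)\rceil=O(\log n_0)$ binary digits.

For each pair consisting of a stage and a coordinate $a$, we store two coefficients. One is the integer obtained by concatenating these $W\beta$ digits. The other is the value of $b^t_a$ at the first level of the stage.

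At most $n_0$ variables in $\{0,1\}$, with sum 1, select a pair. One equation forces $W\beta$ further 0/1 variables to be the digits of the selected integer. Another $\beta$ such variables are the digits of $\tau$, which two inequalities confine to the selected stage. For each $j\le W$, a 0/1 variable and two inequalities enforce either $\tau_j\le\tau-1$ or $\tau_j\ge\tau+1$. These alternatives say exactly that $a\ne w_t$, and they identify the wins of $a$ in the stage that precede level $t$.

A bounded variable can be multiplied by $\delta^{\tau_j}$, $\delta^\tau$ or $4^{-\tau}$ through $\beta$ successive multiplications by constants, each switched on by one digit. Each of these needs one product with a 0/1 variable. So $O(W\beta)=O(n_0)$ such products compute $b_a^t$, then $4^{-t}$, and then the constant term $4^{-t}(S/m-b^t_a-2\delta^{t+1})$ of $\rho_{t,a}$. Its gradient $4^{-t}(e_a-e/m)$ takes $m$ more products. □

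**THEOREM 2.** *Let $M\ge C\log2K$ and $n\ge C(M+\log^2K)$. There is a distribution on problems $\mathcal P$ with $K$ mixed 0/1 blocks of size $n$, whose solvers return columns of optimal vertices, that has the following property. Any randomized coordinator that sends one price vector to each block per step, and outputs $\lambda^*$ with probability greater than $1/3$, needs $\Omega(KMn^2/\log n)$ steps. The prices may differ from block to block.*

*Proof.* Take $R=\ell=\lceil\log K\rceil$, so that $\binom{R+\ell}{\ell}\ge K$. Let $m\ge M/2$ be the largest multiple of 16 not exceeding $d-R$. Let $n_0=\lfloor n/C_1\rfloor$ for a suitable constant $C_1$, and let $A$ be the least power of two with $A\ge K^2Tm$. Then $L=O(\log(Kn))$, and the blocks have size $n$ by Lemmas 2 and 4. We show that $KTm/64$ steps are necessary.

At a given price, order affine functions by value, breaking ties lexicographically in $(g,h)$. Each solver returns its best piece in this order. By Lemma 2, that piece is a vertex of the polytope of columns, and hence the column of a vertex of the block.

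Fix the coordinator's random bits. We again define an ideal run. At the start of a step, let $t$ be the first level whose winner is undisclosed, and let $k$ be its block. The disclosed data are $w_1,\dots,w_{t-1}$ and $\pi_1,\dots,\pi_k$. The blocks answer as follows.

1. A block $i<k$ gives its true answer, which is determined by the disclosed data.

2. A block $i>k$ returns the best piece of $F_i^j$, where $i_j$ is the first prefix of $i$ that exceeds $k$. By Lemma 1, this piece is determined by the disclosed data. It is the true answer unless $u_{i_j}$ fits the undisclosed password $\pi_{i_j}$.

3. For block $k$, let $\rho_{t,a}$ be the best of $\rho_{t,1},\dots,\rho_{t,m}$. All of these are determined by the disclosed data. We regard $a$ as a *guess* for $w_t$.
   - If the guess is wrong, then $\rho_{t,a}\in\mathcal G_k$. By Lemma 3(a) and (2.5), it is better than all other members of $\mathcal G_k$ of level at least $t$, and better than the term containing $E_{k+1}$. The true answer is thus determined by the disclosed data, and it is returned.
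   - If the guess is right, we disclose $w_t$ and repeat with level $t+1$ and the same price. If this exhausts the levels of block $k$, we disclose $\pi_{k+1}$ and return the true answer.

The ideal run *finishes* when $\pi_K$ is disclosed. Each of its steps contains at most one wrong guess.

Call a level *early* if it lies in the first half of its run. Call it *fast* if one of the first $m/16$ guesses at that level is right. Condition on all the passwords and on $w_1,\dots,w_{t-1}$. The successive guesses at level $t$ are then fixed for as long as they are wrong. If $t$ is early, $w_t$ is uniform on more than $m/2$ values, so $t$ is fast with probability at most $1/8$. The expected number of fast early levels is therefore at most $KT/16$.

A run that finishes in fewer than $KTm/64$ steps has fewer than $KT/4$ levels that are not fast. It thus has more than $KT/4$ fast early levels. By Markov's inequality, this happens with probability at most $1/4$.

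An ideal run that does not finish is unaffected by $\pi_K$. So the probability that it does not finish and yet outputs $\lambda^*$ is at most $1/A$. Finally, each use of rule 2 differs from the true answer with probability at most $1/A$. With fewer than $KTm/64$ steps, the probability of success is at most

$$\frac14+\frac{1+K^2Tm/64}{A}\le\frac13 .\qquad\square$$

## 5. Exact algorithms and their analysis.

We now assume that each solver returns the column of an optimal vertex of its block. Our two algorithms combine centerpoint halving, as used by Maass and Turán [17], and Megiddo's search [18] with the counting of algebraic components and sign vectors, in the spirit of [11, 13].

Let $\theta^k\in\mathbb R^n$ be the vector of coefficients of block $k$. A vertex is specified by the values of the 0/1 variables and a nonsingular square subsystem of the inequalities. By Cramer's rule, there are $s=4^n$ known rational maps $\varphi^k_j=\alpha^k_j/\beta^k_j$ such that every returned column equals $\varphi_j^k(\theta^k)$ for some $j$ with $\beta^k_j(\theta^k)\ne0$. The vectors $\alpha_j^k$ and the scalars $\beta^k_j$ are polynomials of degree at most $\Delta=n+1$.

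We use four known facts.

- *Bézout's inequality* [13]. Let $V\subset\mathbb C^n$ be an irreducible variety, and let a polynomial of degree at most $\Delta$ not vanish identically on $V$. The components of its zero set in $V$ have dimension $\dim V-1$ and total degree at most $\Delta\deg V$.
- *Sign vectors* [8, 24]. A list of $h\ge v$ real polynomials of degree at most $\Delta'$ in $v$ variables has at most $(22\Delta'h/v)^v$ sign vectors in $\{-,0,+\}^h$.
- *Centerpoints* [23]. For any finite weighted set of points in $P$, there is $p\in P$ such that every closed halfspace containing $p$ has at least $1/M$ of the weight.
- *Point location* [15, 19]. For $H$ hyperplanes in $\mathbb R^r$, a linear decision tree of depth $(r+1)^{O(1)}\log2H$ finds the position of a point relative to all of them.

Fix a block and omit its index. For an irreducible $V\subset\mathbb C^n$ and $J\subseteq\{1,\dots,s\}$, let $\operatorname{Cat}(V,J)$ be the set of $c\in\mathbb R^M$ such that, for some $j\in J$, we have $\beta_j\not\equiv0$ and $\alpha_j-c\beta_j\equiv0$ on $V$. This set has at most $s$ members.

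**LEMMA 5.** *If $c\notin\operatorname{Cat}(V,J)$, then there are irreducible subvarieties of $V$, of dimension $\dim V-1$ and total degree at most $s\Delta\deg V$, whose union contains every $\theta\in V$ with $\beta_j(\theta)\ne0$ and $\varphi_j(\theta)=c$ for some $j\in J$.*

*Proof.* For each $j\in J$ with $\beta_j\not\equiv0$ on $V$, some coordinate of $\alpha_j-c\beta_j$ does not vanish identically on $V$. Take the components of its zero set in $V$. □

We call these subvarieties the *children* of $V$.

At any time after the first step, let $G^k(q)$ be the maximum of $q^Tc$ over the columns received from block $k$. Put $G=\sum_kG^k$, and let $U$ be the least value of $\Lambda$ at the prices used so far. Then $\min_PG\le\lambda^*\le U$. If $\min_PG=U$, linear programming duality gives convex combinations of the received columns that solve $\mathcal P$, and a price attaining $U$ is optimal in (1.1). This is our stopping rule.

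A *pattern* is a tuple $(J_0,\dots,J_{K-1})$ of the form

$$(5.1)\qquad J_k=\{j\mid\beta_j^k(\vartheta^k)\ne0,\ \ q^T\varphi^k_j(\vartheta^k)\le u_k\}$$

for some $\vartheta\in\mathbb R^{Kn}$, $q\in\mathbb R^M$ and $u\in\mathbb R^K$. A *hypothesis* $h$ consists of a pattern and irreducible varieties $V_0,\dots,V_{K-1}$. Its weight is $\prod_k\deg V_k\,(2s\Delta)^{\dim V_k}$. Its *representative* $q_h$ is a minimizer over $P$ of

$$G_h(q)=\sum_k\max\{q^Tc\mid c\in\operatorname{Cat}(V_k,J_k)\}.$$

If one of these sets is empty, $q_h$ is any point of $P$.

**Algorithm $\mathcal A$:**

> Start with one hypothesis for each pattern, with all $V_k=\mathbb C^n$.
>
> **repeat**
>
> 1. Announce a centerpoint $p$ of the weighted representatives. Receive columns $c^k$, and put $c=\sum_kc^k$.
> 2. For each hypothesis $h$: if $c^k\notin\operatorname{Cat}(V_k,J_k)$ for some $k$, choose one such $k$ and replace $h$ by the hypotheses in which $V_k$ is replaced by a child. Otherwise, delete $h$ if $q_h^Tc\ge p^Tc$.
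>
> **until** $\min_PG=U$.

**THEOREM 3.** *For $K$ mixed 0/1 blocks of size $n$ with arbitrary real coefficients, whose solvers return columns of optimal vertices, Algorithm $\mathcal A$ solves $\mathcal P$ and its dual exactly in $O(KMn^2)$ coordination steps.*

*Proof.* Suppose the algorithm has not stopped after $N$ steps. Let $G$ and $U$ be taken at that time, let $q^\circ$ minimize $G$, and put $u_k=G^k(q^\circ)$. Thus $\sum_ku_k<U$. Consider the pattern (5.1) of the true coefficients $\theta$, with $q^\circ$ and $u$. Every column received from block $k$ equals $\varphi^k_j(\theta^k)$ for some $j\in J_k$.

We claim that in each of the $N$ steps, some hypothesis with this pattern and with $\theta^k\in V_k$ for all $k$ survives. Lemma 5 preserves this property under replacement. For such a hypothesis $h$, every member of $\operatorname{Cat}(V_k,J_k)$ equals $\varphi_j^k(\theta^k)$ for some $j\in J_k$. So if $h$ is not replaced in a step with data $p$ and $c$, then

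$$q_h^Tc\le G_h(q_h)\le G_h(q^\circ)\le\sum_ku_k<U\le p^Tc,$$

and $h$ is not deleted. This proves the claim. The total weight after $N$ steps is therefore at least 1.

On the other hand, replacing a hypothesis at least halves its weight, by Lemma 5. The hypotheses with $q_h^Tc\ge p^Tc$ carry at least $1/M$ of the weight, and each of them is replaced or deleted. Each step thus multiplies the total weight by at most $1-1/(2M)$.

Patterns are determined by the signs of the $2Ks$ polynomials $\beta_j^k$ and $q^T\alpha_j^k-u_k\beta_j^k$, in $v=Kn+M+K$ variables. So there are at most $(44(\Delta+1)s)^v$ patterns, and

$$N\le2M\big(v\ln(44(\Delta+1)s)+Kn\ln(2s\Delta)\big).$$

Since $\lambda^*>0$, every coupling row has a nonzero coefficient, so $M\le Kn$. The bound follows. □

Theorems 2 and 3 give (1.4). Our last result shows that the factor $K$ can be exchanged for an exponential dependence on $M$. By Corollary 1(b), some such dependence is unavoidable.

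**THEOREM 4.** *Under the assumptions of Theorem 3, with $M\ge2$, problem $\mathcal P$ and its dual can be solved exactly in $(Mn\log2K)^{O(M)}$ coordination steps with common prices.*

*Proof.* For each block we keep a family of irreducible varieties, initially $\{\mathbb C^n\}$. The block's *list* is the union of the sets $\operatorname{Cat}(V,\{1,\dots,s\})$ over this family. A returned column outside the list is a *surprise*. When one occurs, we replace every variety of the family by its children.

After $i$ surprises, the varieties have dimension $n-i$ and total degree at most $(s\Delta)^i$, and one of them contains $\theta^k$. Once that variety is a point, no further surprise is possible. So each block has at most $n$ surprises, and its list has at most $s(s\Delta)^n=2^{O(n^2)}$ members.

Make one step at an arbitrary price. The set $Z=\{q\in P\mid G(q)<U\}$ is convex and shrinks over time, and we must make it empty. For the intersection $S$ of $P$ with an affine subspace, we show by induction on $r=\dim S$ how to make $Z\cap S$ empty in at most $N_r$ steps. If $r=0$, one step at the point $S$ suffices.

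For $r\ge1$ we perform $n+1$ phases, stopping early if $Z\cap S$ becomes empty. At the start of a phase, subdivide $S$ by the hyperplanes $q^Tc=q^Tc'$, where $c$ and $c'$ range over pairs from the same list. Triangulate this subdivision without adding vertices. The facets of the simplices span $H$ hyperplanes in the affine hull of $S$, where $\log H=M^{O(1)}(n^2+\log K)$.

Follow a point location tree for these $H$ hyperplanes. To answer a comparison with a hyperplane $\Pi$, apply the induction hypothesis to $S\cap\Pi$. The convex set $Z\cap S$ then misses $\Pi$, so it lies on one side, and we take that branch. At the leaf, $Z\cap S$ lies in a single simplex $\Sigma$. Make one step at each vertex of $\Sigma$.

Suppose block $k$ has no surprise during the phase. The columns that it returned at the vertices of $\Sigma$ are in its list, so one of them, $c$, is largest throughout $\Sigma$. Then $\Lambda^k(q)=q^Tc$ at all the vertices, and by convexity on all of $\Sigma$. Hence $G^k=\Lambda^k$ on $Z\cap S$ from then on.

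Every block has such a phase, so in the end $G=\Lambda$ on $Z\cap S$. If this set is nonempty, it contains a minimizer of $G$ over $S$, and a step at that minimizer empties it. We conclude that

$$N_r\le(n+1)\big(M^{O(1)}(n^2+\log K)\,N_{r-1}+M\big)+1,$$

which gives the stated bound for $r=M-1$. □

**REMARK 1.** If the forms of the blocks are unknown, we can pool the maps $\varphi_j^k$ over all forms. This raises $s$ to $(Mn)^{O(n)}$ and costs a factor $\log(Mn)$ in Theorem 3.

**REMARK 2.** For linear blocks, Corollary 1(a) and Theorem 3 settle the dependence on $K$ up to logarithmic factors, in the stated range of $M$ and $n$. They leave a gap of about $Mn$ in the other parameters. Our proof of Theorem 2 does not close this gap, because Lemma 4 uses 0/1 variables.
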